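# Necessary and Sufficient Conditions for Neighborhood Selection with Bounded Interactions and Unrestricted Main Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric neighborhood selection estimates a graph by finding the nonzero interactions in an ANOVA decomposition of the log density. Some restriction on the interactions is unavoidable, and existing theory provides sufficient ones. This paper gives restrictions that are both necessary and sufficient. We consider $p$ variables with a common standard Borel range, unrestricted main effects, and interactions of a fixed order $r<p$. The interactions come from a uniformly bounded, separable class and have bounded total weight at each node. The answer depends only on the sections of the class, which are the univariate functions obtained by differencing in a second variable and fixing the others. False edges can be controlled in finite samples, with every true edge eventually found, if and only if each class of sections is totally bounded in $L_1$ of every probability measure. For the unit ball of a Banach space, the same condition characterizes edge selection consistency. Uniform recovery at every minimum edge strength is possible if and only if the sections have uniformly bounded fat-shattering dimension at every scale, and then $O(\log p)$ observations suffice. One procedure attains all the positive results, although it need not be computationally efficient.

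**Keywords:** conditional independence, edge selection consistency, fat-shattering dimension, mixed data, smoothing spline ANOVA

## 1. Introduction

An undirected graphical model records which variables remain dependent after all the others have been taken into account. For $\boldsymbol X=(X_1,\cdots,X_p)$, the graph has node set $V=\{1,\cdots,p\}$, and $\{j,k\}$ is absent from the edge set $E$ exactly when $X_j\perp X_k\mid\boldsymbol X_{\setminus\{j,k\}}$. Much work has aimed at estimating $E$ under ever weaker assumptions. We ask how weak the assumptions can be.

Neighborhood selection was first analyzed for Gaussian data (Meinshausen and Bühlmann, 2006). For discrete data, a bound on the total interaction at each node is enough to recover the graph from $O(\log p)$ observations at a fixed edge strength (Klivans and Meka, 2017; Wu et al., 2019). Shah et al. (2021) treated continuous variables with parametric interactions, and Yang et al. (2018) allowed unspecified main effects with bilinear interactions.

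Jeon and Lin (2006) modeled the interactions nonparametrically through a smoothing spline ANOVA (SS ANOVA) decomposition. Dong and Wang (2022) applied this decomposition to each conditional density, with variables in arbitrary sets and interactions in a reproducing kernel Hilbert space (RKHS). They derived convergence rates and left edge selection consistency and the control of false positives open. Selection guarantees for other nonparametric methods are available under smoothness or kernel assumptions (Janofsky, 2015; Sun et al., 2015; Fan et al., 2026; Kwon et al., 2026). Gao et al. (2025) obtained optimal rates for poly-forests. Each of these results concerns a particular family of models.

In the other direction, Shah and Peters (2020) showed that, without restrictions, a valid test of conditional independence given a continuous variable has no power. Smoothness restores power (Neykov et al., 2021). General criteria for testability are stated in terms of topologies on sets of distributions (Dembo and Peres, 1994; Boeken et al., 2026). To our knowledge, there has been no criterion that says which classes of interactions permit edge selection. Such criteria are known for uniform laws of large numbers (Alon et al., 1997; van Handel, 2013) and for testing trade-off functions (Shi et al., 2026).

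This paper provides criteria for graphical models. Throughout, the main effects are unrestricted, the interactions come from a bounded separable class of fixed order $r<p$, and their total weight at each node is bounded. The contributions have four parts. First, we construct simultaneous confidence intervals for all edge strengths that are valid in finite samples for every such class. Second, we characterize the classes for which false positives can be controlled while every edge is eventually detected. Third, for the unit ball of a Banach space, which is the usual setting of a penalized method, we show that the same condition characterizes consistency. Fourth, we characterize uniform recovery by a combinatorial dimension. Either $O(\log p)$ observations suffice at every edge strength, or at some edge strength no sample size suffices. The conditions concern only functions of one variable, whatever the order of the interactions.

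Several ingredients are borrowed. Exchanging a coordinate between two observations removes the main effects, as in Liang and Qin (2000) and Yang et al. (2018). Fitting over a finite cover goes back to Benedek and Itai (1991). Livni and Mansour (2019) and Coregliano and Malliaris (2024) used dimensions of one-variable slices to characterize learning under product measures when all tuples of sample points are available. We use their idea to build our covers, although the joint distribution here is not a product and each observation supplies only one tuple. Our lower bounds adapt the approximation idea of Shah and Peters (2020), diagonal constructions of the kind in Devroye and Lugosi (2002), and the passage from testing to prediction in Vadhan (2017) and Kothari and Livni (2018). The additional difficulty is that every distribution we construct must stay inside an arbitrary prescribed model.

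Section 2 describes the model and Section 3 the procedure. Section 4 states the results, and Section 5 applies them to several model spaces. Section 6 discusses limitations. Cited tools and all proofs are in the Appendices.

## 2. Neighborhood Selection with Unrestricted Main Effects

We first define the model and its sections. We then introduce a loss function that does not involve the main effects.

### 2.1 Notation and Model

Let $\mathcal X$ be a standard Borel space and fix an order $r\ge2$. Let $\mathcal F$ be a nonempty class of measurable functions $g:\mathcal X^r\to[-1,1]$ that is closed under permutations of the arguments. We assume that $\mathcal F$ is separable, in the sense that every member is the pointwise limit of a sequence from a countable subclass $\mathcal F_0$. By dominated convergence, all suprema and covers below can be computed in $\mathcal F_0$.

For $p\ge r$ and $\lambda>0$, let $\mathcal P_p(\mathcal F,\lambda)$ consist of the distributions

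$$
P(d\boldsymbol x)\propto e^{\eta(\boldsymbol x)}\prod_{j=1}^p\mu_j(dx_j),\qquad
\eta(\boldsymbol x)=\sum_{S\subseteq V,\ |S|=r}\theta_Sg_S(\boldsymbol x_S),\qquad
\max_{\alpha\in V}\sum_{S\ni\alpha}|\theta_S|\le\lambda. \tag{1}
$$

Here $g_S\in\mathcal F$, and the $\mu_j$ are arbitrary unknown probability measures on $\mathcal X$ that absorb the main effects. Denote the marginal distribution of $X_j$ by $P_j$.

A *selector* $\hat E$ is a possibly randomized estimate of $E$ based on $n$ i.i.d. observations. A sequence of selectors is *consistent* on a model if $P(\hat E=E)\to1$ for every $P$ in the model. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and $\lambda$.

**Remark 1** For mixed data, $\mathcal X$ is the disjoint union of the ranges. Members of $\mathcal F$ may ignore some arguments, so lower-order interactions are allowed. When $r=2$ and $\mathcal F$ is the unit ball of a tensor product RKHS, the last condition in (1) bounds the $L_1$ penalty $\sum_k\|\eta_{\alpha k}\|$ of Dong and Wang (2022). The degrees of the graph are not restricted.

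### 2.2 Sections and Edge Strength

For $v=(y,y',\boldsymbol w)\in\mathcal X\times\mathcal X\times\mathcal X^{r-2}$, define the *section class*

$$
\mathcal F_v=\{x\mapsto g(x,y,\boldsymbol w)-g(x,y',\boldsymbol w):\ g\in\mathcal F\}. \tag{2}
$$

A section describes how the log odds of $y$ against $y'$ at one node vary with the value of another node.

Let $\boldsymbol X,\boldsymbol X',\boldsymbol X''$ be independent with distribution $P$. For $\alpha\ne k$, form $\boldsymbol X^\alpha$ from $\boldsymbol X$ by replacing $X_\alpha$ with $X'_\alpha$. Form $\boldsymbol X^k$ by replacing $X_k$ with $X''_k$, and $\boldsymbol X^{\alpha k}$ by making both replacements. The *strength* of $\{\alpha,k\}$ is the mean absolute conditional log odds ratio

$$
\Lambda_{\alpha k}=\mathbb E\,|\eta(\boldsymbol X)-\eta(\boldsymbol X^\alpha)-\eta(\boldsymbol X^k)+\eta(\boldsymbol X^{\alpha k})|. \tag{3}
$$

**Proposition 1** *The strength $\Lambda_{\alpha k}=\Lambda_{k\alpha}$ depends only on $P$, and it is positive if and only if $\{\alpha,k\}\in E$.*

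### 2.3 Pseudo Log-likelihood for Pairs of Observations

Write $\boldsymbol U=(\boldsymbol X,\boldsymbol X')$ and $U_j=(X_j,X'_j)$. For $u_i=(x_i,x'_i)$, $i=1,\cdots,r$, define

$$
\nabla g(u_1,\cdots,u_r)=g(x_1,\boldsymbol y)-g(x_1',\boldsymbol y)-g(x_1,\boldsymbol y')+g(x_1',\boldsymbol y'), \tag{4}
$$

where $\boldsymbol y=(x_2,\cdots,x_r)$ and $\boldsymbol y'=(x'_2,\cdots,x'_r)$. Exchanging $X_\alpha$ and $X'_\alpha$ decreases $\eta(\boldsymbol X)+\eta(\boldsymbol X')$ by

$$
T_\alpha(\boldsymbol U)=\sum_{S\ni\alpha}\theta_S\nabla g_S(\boldsymbol U_S),
$$

where each $S$ is listed with $\alpha$ first and the arguments of $g_S$ are permuted accordingly. We have $|T_\alpha|\le4\lambda$ and

$$
\Lambda_{\alpha k}=\mathbb E\,|T_\alpha(\boldsymbol X,\boldsymbol X')-T_\alpha(\boldsymbol X^k,\boldsymbol X')|. \tag{5}
$$

We estimate $T_\alpha$ with the loss $l(T)=\mathbb Ee^{-T(\boldsymbol U)/2}$. This is the pseudo log-likelihood of Jeon and Lin (2006), applied to the two possible assignments of $\{X_\alpha,X'_\alpha\}$. It is also the interaction screening loss of Vuffray et al. (2016).

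**Proposition 2** *If $|T|\le4\lambda$ and $T$ changes sign when $X_\alpha$ and $X'_\alpha$ are exchanged, then*

$$
\frac{\mathbb E(T-T_\alpha)^2}{8\cosh(2\lambda)}\le l(T)-l(T_\alpha)\le e^{2\lambda}\,\mathbb E|T-T_\alpha|.
$$

Both propositions are proved in Appendix B.

## 3. Algorithm

The class $\mathcal F$ may be too large for the empirical loss to converge uniformly over it. We therefore reduce it to a finite dictionary using only the marginal distributions, and estimate the error of this reduction from the data.

Let $m=\lfloor n/(2r+5)\rfloor$. Divide the observations into $r+1$ blocks of $m$ pairs and one block of $m$ triples. If $m=0$, no edge is selected.

### 3.1 Dictionary Construction

Fix a tuple $J=(j_1,\cdots,j_r)$ of distinct nodes. Take the $m$ values of $U_{j_i}$ from block $i$, for $i=1,\cdots,r$. Their Cartesian product is a grid of $m^r$ points, counted with multiplicity. The uniform measure $\hat Q_J$ on this grid estimates $Q_J=\bigotimes_{i=1}^r(P_{j_i}\otimes P_{j_i})$. For any probability measure $Q$, let

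$$
d_Q(g,g')=\int|\nabla g-\nabla g'|\,dQ.
$$

Choose a nonempty finite set $\mathcal N_J\subseteq\mathcal F_0$ for which

$$
\hat\gamma_J=\sup_{g\in\mathcal F}\min_{g'\in\mathcal N_J}d_{\hat Q_J}(g,g')+\sqrt{\log|\mathcal N_J|/m} \tag{6}
$$

is within $1/m$ of its infimum. To be definite, take the first such set in a fixed enumeration.

A *line* of the grid consists of the $m$ points $\boldsymbol u^1,\cdots,\boldsymbol u^m$ obtained by fixing all arguments but one. Its Rademacher average is

$$
\mathbb E_\omega\sup_{g\in\mathcal F}\frac1m\sum_{l=1}^m\omega_l\nabla g(\boldsymbol u^l),
$$

where the $\omega_l$ are independent uniform signs. Let $\hat R_J$ be the mean of these averages over all $rm^{r-1}$ lines. For a level $\delta\in(0,1)$, set

$$
\hat\rho=\max_J(\hat\gamma_J+\hat R_J)+\sqrt{\log(p/\delta)/m}. \tag{7}
$$

### 3.2 Estimation with an $L_1$ Constraint

For each node $\alpha$, let $\mathcal T_\alpha$ consist of the functions

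$$
T(\boldsymbol U)=\sum_{J:\,j_1=\alpha}\ \sum_{g\in\mathcal N_J}c_{J,g}\nabla g(\boldsymbol U_J),\qquad\sum_{J,g}|c_{J,g}|\le\lambda.
$$

Let $\hat T_\alpha$ minimize the average of $e^{-T/2}$ over block $r+1$, subject to $T\in\mathcal T_\alpha$. This is a finite-dimensional convex problem. Let $\hat\Lambda_{\alpha k}$ be the average of $|\hat T_\alpha(\boldsymbol X,\boldsymbol X')-\hat T_\alpha(\boldsymbol X^k,\boldsymbol X')|$ over the block of triples.

### 3.3 Algorithm

The constant $A(r,\lambda)$ below is supplied by the proof of Theorem 1.

**Algorithm 1**

*Input:* $n$ observations, the class $\mathcal F$, the bound $\lambda$, and the level $\delta$.
*Output:* Estimated strengths, a half-width $\hat\tau$, and an edge set $\hat E$.

1. Compute the dictionaries $\mathcal N_J$ and $\hat\rho$ from the first $r$ blocks.
2. Compute $\hat T_\alpha$ for each $\alpha$ from block $r+1$.
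3. Compute $\hat\Lambda_{\alpha k}$ for all $\alpha\ne k$ from the last block.
4. Set $\hat\tau=A(r,\lambda)\hat\rho^{1/2}$. Select $\{\alpha,k\}$ if both $\hat\Lambda_{\alpha k}$ and $\hat\Lambda_{k\alpha}$ exceed $\hat\tau$.

## 4. Theoretical Analysis

All results are under the assumptions of Section 2.1. The first requires nothing further of $\mathcal F$.

**Theorem 1** *There is a constant $A(r,\lambda)$ such that, for every $P\in\mathcal P_p(\mathcal F,\lambda)$ and $n\ge2r+5$, with probability at least $1-\delta$,*

$$
\max_{\alpha\ne k}|\hat\Lambda_{\alpha k}-\Lambda_{\alpha k}|\le\hat\tau.
$$

*On this event, $\hat E\subseteq E$, and $\hat E$ contains every edge of strength greater than $2\hat\tau$.*

Whether $\hat\tau$ becomes small depends on the following conditions.

**Condition 1** *For every $v$ and every probability measure $\mu$ on $\mathcal X$, the class $\mathcal F_v$ is totally bounded in $L_1(\mu)$.*

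A class $\mathcal H$ is said to *$\gamma$-shatter* $x_1,\cdots,x_d$ if there are levels $s_1,\cdots,s_d$ such that, for each $\omega\in\{-1,1\}^d$, some $h\in\mathcal H$ satisfies $\omega_i\{h(x_i)-s_i\}\ge\gamma$ for all $i$. The fat-shattering dimension $\operatorname{fat}_\gamma(\mathcal H)$ is the supremum of such $d$. Define

$$
D(\gamma)=\sup_v\operatorname{fat}_\gamma(\mathcal F_v).
$$

**Condition 2** *$D(\gamma)<\infty$ for every $\gamma>0$.*

Condition 2 implies Condition 1 by Result 2 in Appendix A. The next two theorems concern the control of false positives and consistency.

**Theorem 2** *Fix $p\ge r+1$, $\lambda>0$, and $\delta\in(0,1)$.*

*(a) Under Condition 1, Algorithm 1 at level $\delta/n$ satisfies $P(\hat E\not\subseteq E)\le\delta$ for all $n$ and all $P\in\mathcal P_p(\mathcal F,\lambda)$, and it is consistent on this model.*

*(b) If Condition 1 fails, there is a $P_*\in\mathcal P_p(\mathcal F,\lambda)$ with exactly one edge such that the following holds for every $n$. Any selector with $P(\hat E\not\subseteq E)\le\delta$ throughout the model selects this edge with probability at most $\delta$ under $P_*$.*

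**Theorem 3** *Fix $p\ge r+1$. Suppose that $\sum_ic_ig_i\in\mathcal F$ whenever $g_1,g_2,\cdots\in\mathcal F$ and $\sum_i|c_i|\le1$, as is the case for the closed unit ball of a Banach space. The following are equivalent.*

*(a) Condition 1 holds.*

*(b) For some $\lambda>0$, there is a sequence of selectors that is consistent on $\mathcal P_p(\mathcal F,\lambda)$.*

*(c) There is a sequence of selectors that is consistent on $\bigcup_{\lambda>0}\mathcal P_p(\mathcal F,\lambda)$.*

We now turn to uniform recovery. Consider the distributions in $\mathcal P_p(\mathcal F,\lambda)$ whose edges all have strength at least $\epsilon$. Let $n^*(p,\epsilon)$ be the smallest $n\ge1$ for which some selector has $P(\hat E=E)\ge2/3$ for all of them, with $n^*=\infty$ if there is none.

**Theorem 4** *For $p\ge r$ and $0<\epsilon\le1$,*

$$
c\,\epsilon\left\{\frac{D(C\epsilon)}{\log(2+D(C\epsilon))}\right\}^{1/3}\le n^*(p,\epsilon)\le C\left\{\frac{(1+D(c\epsilon^2))\log(2/\epsilon)}{\epsilon^4}\right\}^r+\frac{C\log p}{\epsilon^4}.
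$$

*The left side is infinite when $D(C\epsilon)=\infty$. Algorithm 1 attains the upper bound, and it succeeds with probability at least $1-\delta$ when $\log p$ is replaced by $\log(p/\delta)$.*

**Corollary 1** *Under Condition 2, $n^*(p,\epsilon)=O(\log p)$ for every fixed $\epsilon>0$. If Condition 2 fails, there is an $\epsilon>0$ such that $n^*(p,\epsilon)=\infty$ for every $p\ge r$.*

The coefficient of $\log p$ in Theorem 4 does not depend on $\mathcal F$. Logarithmic growth is already necessary for Ising models (Santhanam and Wainwright, 2012). The power $r$ of the dimension is also necessary for some classes.

**Proposition 3** *For every sufficiently large integer $d$, there is a finite class $\mathcal F$ with $\sup_\gamma D(\gamma)\le Cd$ and $n^*(r,c)>d^r/4$.*

**Remark 2** The positive results remain valid when the main effects are restricted. The negative results use the freedom to choose each $\mu_j$ arbitrarily on all of $\mathcal X$, including measures supported on one or two points. We do not claim necessity when the main effects must be smooth or the nodes are confined to prescribed parts of $\mathcal X$.

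## 5. Applications

We verify the conditions for several model spaces. Norms are taken to be invariant under permutations of the arguments.

### 5.1 Model Spaces That Permit Uniform Recovery

Let $\mathcal F$ be the unit ball of a separable RKHS on $\mathcal X^r$ with a measurable kernel bounded by one. Each section has the form $x\mapsto\langle g,\xi_x\rangle$ with $\|\xi_x\|\le2$. If $d$ points are $\gamma$-shattered, averaging over the signs gives

$$
d\gamma\le\mathbb E_\omega\Big\|\sum_i\omega_i\xi_{x_i}\Big\|\le2\sqrt d.
$$

Hence $D(\gamma)\le4/\gamma^2$. For SS ANOVA models with bounded kernels, Algorithm 1 therefore gives error control, consistency, and recovery from $O(\log p)$ observations at a fixed edge strength. No eigenvalue, incoherence, or degree condition is needed.

Next, let $\mathcal F$ consist of the continuous functions $[0,1]^r\to[-1,1]$ that are nondecreasing in each argument. This class has no common modulus of continuity. It also has infinite fat-shattering dimension, since it shatters any finite set of pairwise incomparable points. Its sections, however, have total variation at most 4. If $d$ ordered points are $\gamma$-shattered by sections, the two alternating sign patterns give sections whose difference has variation at least $4\gamma(d-1)$. Hence $D(\gamma)\le1+2/\gamma$, and uniform recovery is possible.

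### 5.2 Model Spaces That Permit Consistency

Let $\mathcal X$ be countably infinite and let $\mathcal F$ contain all functions bounded by one. Condition 1 holds because every $\mu$ is nearly supported on a finite set. Condition 2 fails. Thus consistency and error control are possible, but uniform recovery is not.

Let $\mathcal F$ be the unit ball of a separable Banach space of measurable functions whose norm dominates the supremum norm. If the space has no subspace isomorphic to $\ell_1$, every bounded sequence has a weakly Cauchy subsequence (Rosenthal, 1974). Such a subsequence converges pointwise, so its sections converge in every $L_1(\mu)$. Condition 1 follows. In particular, every reflexive space of this kind permits consistent selection.

### 5.3 A Model Space That Permits Neither

Let $\mathcal F$ be the unit ball of $C([0,1]^r)$. The functions $y\cos(2\pi lx)$, $l\ge1$, have the sections $\cos(2\pi lx)$, which are not totally bounded under Lebesgue measure. By Theorem 3, no selector is consistent for all continuous interactions and unrestricted main effects. This holds already for pairwise models on three nodes, however small $\lambda$ is.

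## 6. Conclusion

For bounded interactions of a fixed order and unrestricted main effects, the possibility of edge selection is decided by the sections of the model space. Their total boundedness characterizes error control with full asymptotic power and, for Banach spaces, consistency. Their fat-shattering dimension characterizes uniform recovery. This answers, at the level of the model, the two questions left open by Dong and Wang (2022). We have not analyzed their particular estimator.

The results are statistical. Constructing the dictionaries can be expensive, the constant $A(r,\lambda)$ is conservative, and we have not carried out numerical experiments. The powers of $\epsilon$ and the exponent $1/3$ in Theorem 4 have not been optimized. We also leave open a characterization of consistency without the convexity assumption in Theorem 3.

## Appendix A. Auxiliary Results

**Result 1** (van Handel, 2013) *Let $\mathcal H$ be a countable, uniformly bounded class of measurable functions on a standard Borel space. Suppose that $\mathcal H$ is totally bounded in $L_1(\mu)$ for every probability measure $\mu$. Then, for every $\mu$ and $\gamma>0$, it is covered by finitely many brackets $\{h:h_-\le h\le h_+\}$ with $\int(h_+-h_-)\,d\mu\le\gamma$.*

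**Result 2** (Mendelson and Vershynin, 2003) *There are absolute constants $K,c>0$ such that the following holds. For every class $\mathcal H$ of measurable functions bounded by one, every probability measure $\mu$, and $0<\gamma<1$, the $L_2(\mu)$ covering number of $\mathcal H$ at radius $\gamma$ is at most $(2/\gamma)^{K\operatorname{fat}_{c\gamma}(\mathcal H)}$.*

We also use symmetrization, the contraction inequality, the inequalities of Hoeffding and McDiarmid, and the bound

$$
\mathbb E_\omega\max_{b\in\mathcal B}\frac1N\sum_{i=1}^N\omega_ib_i\le\sqrt{2\log|\mathcal B|/N}\qquad\text{for finite }\mathcal B\subseteq[-1,1]^N. \tag{8}
$$

These can be found in Boucheron et al. (2013).

## Appendix B. Proofs

### B.1 Properties of the Model

**Lemma 1** *Under (1), the conditional distribution of $X_j$ given any set of other variables has a density with respect to $P_j$ that lies in $[e^{-4\lambda},e^{4\lambda}]$. Consequently, the distribution of $\boldsymbol U_J$ is at most $e^{8r\lambda}Q_J$, and the distribution of $\boldsymbol X^k$ is at most $e^{4\lambda}P$.*

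**Proof:** Given all other variables, the density of $X_j$ with respect to $\mu_j$ is $e^\varphi/\int e^\varphi d\mu_j$ with $|\varphi|\le\lambda$. It lies in $[e^{-2\lambda},e^{2\lambda}]$. Averaging gives the same bounds for every smaller conditioning set, including the empty set. Taking ratios proves the first claim. The consequences follow by factoring the distributions into conditional distributions. □

**Proof of Proposition 1:** The distribution of $(\boldsymbol X,X'_\alpha,X''_k)$ is equivalent to the product of the corresponding $\mu_j$. The functions $\eta$ in two representations of $P$ differ almost everywhere by a sum of univariate functions, which cancels in (3). Symmetry is immediate.

By Fubini's theorem, the second difference in (3) vanishes almost everywhere exactly when $\eta$ is almost everywhere the sum of a function free of $x_\alpha$ and a function free of $x_k$. This is the factorization criterion for conditional independence. □

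**Proof of Proposition 2:** The measure $\prod_j(\mu_j\otimes\mu_j)$ is invariant under the exchange at $\alpha$, and the density of $\boldsymbol U$ is multiplied by $e^{-T_\alpha}$. Conditionally on $\boldsymbol U$ up to this exchange, the two assignments have probabilities $e^{\pm T_\alpha/2}/\{2\cosh(T_\alpha/2)\}$. Since $T$ changes sign under the exchange,

$$
l(T)=\mathbb E\,\frac{\cosh\{(T-T_\alpha)/2\}}{\cosh(T_\alpha/2)}.
$$

The lower bound follows from $\cosh x-1\ge x^2/2$. The upper bound follows from the Lipschitz property of $e^{-x/2}$ on $[-4\lambda,4\lambda]$. □

### B.2 Sufficiency

**Lemma 2** *Let $Q=Q_1\otimes\cdots\otimes Q_r$ be a product probability measure on $(\mathcal X^2)^r$. Form a grid from independent samples of size $m$ from the $Q_i$, and define $\hat Q$ and $\hat R$ as in Section 3.1. Let*

$$
Z=\sup_{g,g'\in\mathcal F}|d_Q(g,g')-d_{\hat Q}(g,g')|.
$$

*Then $\mathbb EZ\le8r\,\mathbb E\hat R$. For $L>0$, with probability at least $1-e^{-L}$, we have $Z\le8r\hat R+C_r\sqrt{L/m}$, where $C_r$ depends only on $r$.*

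**Proof:** Write $f=|\nabla g-\nabla g'|$, and let $\hat Q_i$ be the $i$th empirical measure. Replacing the factors one at a time gives

$$
Z\le\sum_{i=1}^r\int\sup_f\Big|\int f\,d(Q_i-\hat Q_i)\Big|\ d\Big(\bigotimes_{l<i}\hat Q_l\otimes\bigotimes_{l>i}Q_l\Big).
$$

Fix all arguments except the $i$th. The class of functions $f$ contains zero. Symmetrization therefore bounds the expected supremum by four times the expected Rademacher average of this class. By contraction, that average is at most twice the Rademacher average of the functions $\nabla g$ on the same line.

After taking expectations, the fixed arguments have distribution $\bigotimes_{l\ne i}Q_l$ and are independent of the $i$th sample. The same is true for every line of the grid in direction $i$. Summing over $i$ gives $\mathbb EZ\le8r\,\mathbb E\hat R$.

Changing one of the $rm$ sample points changes $Z$ by at most $8/m$. It changes the Rademacher average of each line in its own direction by at most $8/m$. In any other direction, it affects a fraction $1/m$ of the lines, each by at most 4. Thus it changes $\hat R$ by at most $8/m$. McDiarmid's inequality for $Z-8r\hat R$ completes the proof. □

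**Proof of Theorem 1:** There are at most $p^r$ tuples $J$. By Lemma 2 and a union bound, with probability at least $1-\delta/3$,

$$
\sup_{g\in\mathcal F}\min_{g'\in\mathcal N_J}d_{Q_J}(g,g')\le C_r'\hat\rho\qquad\text{for all }J, \tag{9}
$$

where $C_r'$ depends only on $r$. Condition on the first $r$ blocks and suppose that (9) holds. Below, $\mathbb E$ integrates over new observations only.

Replace each $g_S$ in $T_\alpha$ by a nearest dictionary element. This gives $T^\circ_\alpha\in\mathcal T_\alpha$ with $\mathbb E|T_\alpha^\circ-T_\alpha|\le C\hat\rho$, by Lemma 1 and $\sum_{S\ni\alpha}|\theta_S|\le\lambda$.

The class $\mathcal T_\alpha$ is the absolutely convex hull of $M\le p^r\max_J|\mathcal N_J|$ functions bounded by $4\lambda$. Let $\hat l$ be the empirical loss in block $r+1$. By symmetrization, contraction, (8), and McDiarmid's inequality, with probability at least $1-\delta/3$,

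$$
\sup_{T\in\mathcal T_\alpha}|\hat l(T)-l(T)|\le C\sqrt{\log(2Mp/\delta)/m}\le C\hat\rho\qquad\text{for all }\alpha.
$$

On this event, $l(\hat T_\alpha)\le l(T^\circ_\alpha)+C\hat\rho$. Both sides of Proposition 2 now give $\mathbb E(\hat T_\alpha-T_\alpha)^2\le C\hat\rho$.

By Lemma 1, replacing $T_\alpha$ with $\hat T_\alpha$ changes the right side of (5) by at most

$$
(1+e^{4\lambda})\,\mathbb E|\hat T_\alpha-T_\alpha|\le C\hat\rho^{1/2}.
$$

By Hoeffding's inequality, averaging over the last block adds an error of at most $C\hat\rho$ for all $\alpha\ne k$, with probability at least $1-\delta/3$.

Hence $|\hat\Lambda_{\alpha k}-\Lambda_{\alpha k}|\le C(\hat\rho^{1/2}+\hat\rho)$. The left side never exceeds $8\lambda$, so it is at most $A(r,\lambda)\hat\rho^{1/2}$ for a suitable $A$. The claims about $\hat E$ follow from Proposition 1. □

**Lemma 3** *Fix all arguments of $\nabla g$ except $u_i=(x_i,x'_i)$. Then $\nabla g$ is a signed sum of at most $2r$ terms of the form $h(x_i)$ or $h(x_i')$ with $h\in\mathcal F_v$. The signs and the indices $v$ do not depend on $g$ or $u_i$.*

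**Proof:** For $i\ge2$, the first two terms of (4) form a section evaluated at $x_i$. The last two form the negative of a section evaluated at $x'_i$. For $i=1$, change $\boldsymbol y$ into $\boldsymbol y'$ one coordinate at a time. This expresses $g(\cdot,\boldsymbol y)-g(\cdot,\boldsymbol y')$ as a sum of $r-1$ sections, each evaluated at $x_1$ and $x'_1$. Both cases use closure under permutations. □

**Proof of Theorem 2(a):** Error control follows from Theorem 1. A fixed $P$ has finitely many edges, all of positive strength. It therefore suffices to show that $\hat\rho\to0$ in probability. The last term of (7) tends to zero at level $\delta/n$, so fix $J$ and consider $\hat R_J$ and $\hat\gamma_J$.

Fix $v$, and let $x_1,\cdots,x_m$ be i.i.d. from some $P_j$. By Result 1, finitely many brackets of size $\gamma$ in $L_1(P_j)$ cover the sections of $\mathcal F_0$ at $v$. Within one bracket,

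$$
\frac1m\sum_l\omega_lh(x_l)\le\frac1m\sum_l\omega_lh_-(x_l)+\frac1m\sum_l(h_+-h_-)(x_l).
$$

By the law of large numbers, the expected Rademacher average of $\mathcal F_v$ has upper limit at most $\gamma$. Since $\gamma$ is arbitrary, it tends to zero. Lemma 3 and bounded convergence over the fixed arguments of a line give $\mathbb E\hat R_J\to0$. Lemma 2 with $Q=Q_J$ then gives $\mathbb EZ\to0$.

In particular, for each $\gamma>0$, some finite grid has $Z\le\gamma$. A bounded class has a finite $\gamma$-net on a finite grid. This net is a nonrandom $2\gamma$-net for $d_{Q_J}$. With probability tending to one, it is also a $3\gamma$-net for $d_{\hat Q_J}$. Using it as a candidate in (6) shows that $\hat\gamma_J\to0$ in probability. □

**Proof of the upper bound in Theorem 4:** Fix $\gamma\in(0,1)$. By Result 2, applied to $\mathcal F_v/2$, every section class has a $\gamma$-net of size at most $e^H$ in every $L_1(\mu)$, where

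$$
H=1+KD(c\gamma)\log(4/\gamma).
$$

We may assume that $H<\infty$. By Lemma 3, the functions $\nabla g$ restricted to any line are covered by $e^{2rH}$ balls of radius $2r\gamma$ in the empirical $L_1$ distance. By (8), the Rademacher average of any line with $m'$ points is at most $C(\gamma+\sqrt{H/m'})$.

Let $m_0=\lceil H/\gamma^2\rceil$. Apply Lemma 2 to the product measure $Q=\hat Q_J$ with sample size $m_0$. It shows that there is a grid of side $m_0$ on which all distances differ from $d_{\hat Q_J}$ by at most $C\gamma$.

This grid is the union of $m_0^{r-1}$ lines in the first direction. Label each $g\in\mathcal F_0$ by one covering ball on each line. There are at most $\exp(2rHm_0^{r-1})$ labels, and two functions with the same label are within $4r\gamma$ on this grid. Choosing one function for each label gives

$$
\hat\gamma_J\le C\gamma+\sqrt{2rHm_0^{r-1}/m}+1/m.
$$

Consequently, $\hat\rho\le C\gamma$ for every data set once $m\ge m_0^r+\gamma^{-2}\log(p/\delta)$. Take $\gamma$ to be a sufficiently small multiple of $\epsilon^2$. Then $2\hat\tau<\epsilon$, and Theorem 1 gives the result. □

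### B.3 Necessity of Condition 1

For uniformly bounded functions, write $f_l\rightharpoonup f$ if $\int f_l\phi\,d\mu\to\int f\phi\,d\mu$ for every $\phi\in L_1(\mu)$. Since $L_1(\mu)$ is separable, closed balls of $L_\infty(\mu)$ are compact and metrizable for this convergence. We can therefore extract subsequences and replace iterated limits by diagonal sequences.

Suppose that probability densities converge in this sense, with corresponding distributions $P_l$ and $P$. Then

$$
\int\psi\,dP_l^n\to\int\psi\,dP^n\qquad\text{for every }n\text{ and every bounded measurable }\psi. \tag{10}
$$

Indeed, this holds when $\psi$ is a product of functions of single observations, and such products span a dense subspace of $L_1(\mu^n)$.

A *restriction* of $\mu$ is $\mu$ conditioned on a set of positive measure. A uniformly bounded sequence *oscillates* under $\mu$ if no subsequence converges in $L_1$ of any restriction. Oscillation is preserved by subsequences, by restrictions, and by the map $h\mapsto e^{\theta h}$ for $\theta\ne0$.

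Every uniformly bounded sequence has a subsequence along which

$$
h_l\rightharpoonup a,\qquad(h_l-a)^2\rightharpoonup\sigma^2
$$

for some functions $a$ and $\sigma^2\ge0$. This subsequence, or any further subsequence, converges in $L_1$ on a set exactly when $\sigma^2$ vanishes almost everywhere on that set. Two facts follow.

- A bounded class that is not totally bounded in $L_1(\mu)$ contains a sequence that oscillates under some restriction. To see this, start from a separated sequence and restrict to $\{\sigma^2>0\}$.
- For an oscillating sequence, $\sigma^2>0$ almost everywhere. After a restriction, $\sigma^2$ is bounded away from zero.

**Lemma 4** *Suppose that Condition 1 fails and $p\ge r+1$. There are a probability measure $\mu$, a number $\kappa\ne0$, and section classes $\mathcal H_1,\mathcal H_2$, each containing a sequence that oscillates under $\mu$, with the following property.*

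*Let nodes 1 and 2 each take two suitable values, coded by $b_1,b_2\in\{0,1\}$. Write $z=x_3$, and hold the other nodes at suitable constants. Consider a density, with respect to counting measure times $\mu$, proportional to*

$$
W(z)\exp\big[b_1\{\theta_1h_1(z)+c_1\}+b_2\{\theta_2h_2(z)+c_2\}+\theta_0\kappa b_1b_2\big]. \tag{11}
$$

*If $\log W$ is bounded and measurable, $h_j\in\mathcal H_j$, $c_j\in\mathbb R$, and $|\theta_0|+|\theta_1|+|\theta_2|\le\lambda$, then this distribution belongs to $\mathcal P_p(\mathcal F,\lambda)$. It has the edge $\{1,2\}$ if and only if $\theta_0\ne0$.*

**Proof:** Choose $\mathcal H_1=\mathcal F_{(y_1,y_1',\boldsymbol w)}$ and $\mu$ so that $\mathcal H_1$ contains an oscillating sequence. Write $y\sim y'$ if $\mathcal F_{(y,y',\boldsymbol w)}$ is totally bounded in $L_1(\mu)$. This is an equivalence relation, because a section at $(y,y'')$ is the sum of sections at $(y,y')$ and $(y',y'')$. It has at least two classes, since $y_1\not\sim y_1'$.

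Some $h_0\in\mathcal H_1$ is not constant, since a bounded class of constants is totally bounded. If $h_0$ agreed at every two inequivalent points, it would be constant. Hence there are $y_2\not\sim y'_2$ with

$$
\kappa=h_0(y_2)-h_0(y_2')\ne0.
$$

Put $\mathcal H_2=\mathcal F_{(y_2,y'_2,\boldsymbol w)}$, and restrict $\mu$ so that $\mathcal H_2$ also contains an oscillating sequence.

For $j=1,2$, let $x_j\in\{y_j,y_j'\}$ and $b_j=1\{x_j=y_j\}$. Hold nodes $4,\cdots,r+1$ at $\boldsymbol w$, and hold any further nodes at an arbitrary point. If $g_j\in\mathcal F$ has section $h_j$, then

$$
g_j(z,x_j,\boldsymbol w)=g_j(z,y'_j,\boldsymbol w)+b_jh_j(z).
$$

If $g_0$ has section $h_0$, then $g_0(x_2,x_1,\boldsymbol w)$ equals $\kappa b_1b_2$ plus univariate terms. Give these three interactions the weights $\theta_1,\theta_2,\theta_0$, and absorb all univariate terms into the main effects. This represents (11) in the form (1). The conditional log odds ratio of nodes 1 and 2 is $\theta_0\kappa$. □

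The next lemma uses the main effect of node 3 to imitate an edge between nodes 1 and 2.

**Lemma 5** *For $j=1,2$, suppose that*

$$
|u_{jl}|\le K,\qquad u_{jl}\rightharpoonup a_j,\qquad(u_{jl}-a_j)^2\rightharpoonup\sigma_j^2,
$$

*where $\sigma_j^2\ge\sigma_0^2>0$ and $|a_j|\le\beta\le1$ for constants $\sigma_0$ and $\beta$. After passing to subsequences, there are functions $W_l$ with $|W_l-1|\le C_0\beta$ such that, for all real $s_1,s_2$,*

$$
W_l(1+s_1u_{1l})(1+s_2u_{2l})\rightharpoonup1+\beta s_1s_2.
$$

*The constant $C_0$ depends only on $K$ and $\sigma_0$.*

**Proof:** Put $d_{jl}=(u_{jl}-a_j)/\sigma_j^2$. Then $|d_{jl}|\le2K/\sigma_0^2$, $d_{jl}\rightharpoonup0$, and $d_{jl}u_{jl}\rightharpoonup1$. It follows that

$$
(1-a_jd_{jl})(1+s_ju_{jl})\rightharpoonup1,\qquad d_{jl}(1+s_ju_{jl})\rightharpoonup s_j.
$$

Define

$$
W_{l,l'}=(1-a_1d_{1l})(1-a_2d_{2l'})+\beta d_{1l}d_{2l'}.
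$$

This function is within $C_0\beta$ of one. Letting $l'\to\infty$ and then $l\to\infty$ gives

$$
W_{l,l'}(1+s_1u_{1l})(1+s_2u_{2l'})\rightharpoonup1+\beta s_1s_2.
$$

As a polynomial in $(s_1,s_2)$, the left side has four coefficients. One diagonal sequence therefore works for all $(s_1,s_2)$. □

**Proof of Theorem 2(b):** Take the oscillating sequences $h_{jl}\in\mathcal H_j$ from Lemma 4, and put $\theta=\lambda/2$. After taking subsequences and restricting $\mu$, we have $e^{\theta h_{jl}}\rightharpoonup\bar e_j$, with limiting variance bounded away from zero.

Given $\beta\in(0,1)$, restrict $\mu$ further so that $|e^{c_j}\bar e_j-1|\le\beta$ for some constants $c_j\in[-\lambda,\lambda]$. This is possible because $\bar e_j$ takes values in $[e^{-\lambda},e^\lambda]$. The functions

$$
u_{jl}=e^{\theta h_{jl}+c_j}-1
$$

satisfy Lemma 5, with $K$ and $\sigma_0$ independent of $\beta$. Choose $\beta$ so small that $C_0\beta\le1/2$ and $\log(1+\beta)\le\lambda|\kappa|$.

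Let $P_l$ have density proportional to $W_l(1+b_1u_{1l})(1+b_2u_{2l})$. This is of the form (11) with $\theta_0=0$. Let $P_*$ have density proportional to $1+\beta b_1b_2$. This is of the form (11) with $\theta_1=\theta_2=0$, and its only edge is $\{1,2\}$.

By Lemma 5, the normalized densities of $P_l$ converge to that of $P_*$. Let $\psi$ be the probability, given the data, that a selector includes $\{1,2\}$. Error control gives $\int\psi\,dP_l^n\le\delta$ for every $l$. By (10), $\int\psi\,dP_*^n\le\delta$. □

**Proof of Theorem 3:** Clearly (c) implies (b).

*(a) implies (c).* We may take $A(r,\lambda)$ to be nondecreasing in $\lambda$. Step 1 of Algorithm 1 does not use $\lambda$. Run it at level $1/(2n)$. Let $\hat\lambda$ be the largest integer in $\{1,\cdots,n\}$ with $A(r,\hat\lambda)\le\hat\rho^{-1/4}$, or 1 if there is none. Complete the algorithm with $\hat\lambda$.

Let $P\in\mathcal P_p(\mathcal F,\lambda)$. The proof of Theorem 2(a) gives $\hat\rho\to0$ in probability. Hence $\hat\lambda\ge\lambda$ and $\hat\tau\le\hat\rho^{1/4}$ with probability tending to one. The event (9) does not involve $\lambda$, and the rest of the proof of Theorem 1 is conditional on Step 1. That proof therefore applies on $\{\hat\lambda\ge\lambda\}$, and consistency follows.

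*(b) implies (a).* Suppose that Condition 1 fails. Take sequences $h_{jl}$ from Lemma 4, with limiting variances $\sigma_j^2$ bounded away from zero. The functions $(h_{jl}-h_{jl'})/2$ belong to $\mathcal H_j$. As $l'\to\infty$ and then $l\to\infty$, they converge weakly to zero and their squares converge weakly to $\sigma_j^2/2$. After renaming a diagonal sequence, we may assume that $h_{jl}\rightharpoonup0$ and that the limit of $h_{jl}^2$ is bounded away from zero.

For $0<t\le1/4$, put $u_{jl}=(e^{th_{jl}}-1)/t$. Since $|h_{jl}|\le2$, we have $|u_{jl}-h_{jl}|\le4t$. For all sufficiently small $t$, Lemma 5 applies along a subsequence with $\beta=4t$ and with $K,\sigma_0$ independent of $t$. Taking $s_j=tb_j$ gives functions

$$
G_{t,l}=W_l\exp\{t(b_1h_{1l}+b_2h_{2l})\},\qquad|\log G_{t,l}|\le C_1t,\qquad G_{t,l}\rightharpoonup1+4t^3b_1b_2, \tag{12}
$$

where $C_1$ does not depend on $t$ or $l$. Fix $t_0>0$ so that (12) is available for every $t\le t_0$ and $2t_0+4t_0^3/|\kappa|\le\lambda$.

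Suppose that a consistent sequence of selectors exists. Let $\psi_n$ be its probability, given the data, of including $\{1,2\}$. Set $f_0=1$ and $n_0=1$. For $i=1,2,\cdots$, proceed as follows.

1. Put $t_i=2^{-i}t_0/n_{i-1}$, and let $\tilde P_i$ have density proportional to $f_{i-1}(1+4t_i^3b_1b_2)$. By convexity and $\sum_it_i\le t_0$, it has the form (11) with $\theta_0\ne0$.
2. By consistency, choose $n_i>n_{i-1}$ with $\int\psi_{n_i}\,d\tilde P_i^{n_i}>3/4$.
3. By (10) and (12), choose $l$ so that the distribution $P_i$ with density proportional to $f_i=f_{i-1}G_{t_i,l}$ satisfies $\int\psi_{n_i}\,dP_i^{n_i}>3/4$.

The functions $\log f_i$ converge uniformly to a limit $\log f_\infty$. Since $\mathcal F$ is closed under countable convex combinations, the corresponding distribution $P_\infty$ has the form (11) with $\theta_0=0$. Moreover,

$$
|\log(f_\infty/f_i)|\le C_1\sum_{i'>i}t_{i'}\le C_1t_02^{-i}/n_i.
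$$

After normalization, $dP_\infty^{n_i}/dP_i^{n_i}\ge\exp(-2C_1t_02^{-i})$. Hence $\liminf_i\int\psi_{n_i}\,dP_\infty^{n_i}\ge3/4$, although $\{1,2\}$ is not an edge of $P_\infty$. This contradicts consistency. □

### B.4 Necessity of Condition 2

**Proof of the lower bound in Theorem 4:** Put

$$
\theta=\min(\lambda,1),\qquad c_0=1/(1+e^4),\qquad\gamma=8\epsilon/(c_0\theta).
$$

There is nothing to prove if $D(\gamma)=0$. Otherwise $\gamma\le2$. Let $d\ge1$ be any integer with $d\le D(\gamma)$, and take $d$ points that are $\gamma$-shattered by some $\mathcal F_{(y,y',\boldsymbol w)}$.

The levels lie in $[-2+\gamma,2-\gamma]$, which is covered by at most $4/\gamma$ intervals of length $\gamma$. Hence there are points $x_1,\cdots,x_N$, with $\gamma d/4\le N\le d$, and a single level $s$ with the following property. For each $\omega\in\{-1,1\}^N$, some section $h_\omega$ satisfies $\omega_i\{h_\omega(x_i)-s\}\ge\gamma/2$ for all $i$.

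Let $\pi$ be any distribution on these points. Let $X_1\sim\pi$, and code $X_2\in\{y,y'\}$ by $Y=\pm1$. Hold nodes $3,\cdots,r$ at $\boldsymbol w$ and any further nodes at a constant. Define $P_{\omega,\pi}$ by

$$
\mathbb E(Y\mid X_1=x)=t_\omega(x)=\tanh\big[\theta\{h_\omega(x)-s\}/2\big].
$$

This distribution belongs to the model, since the main effect of node 1 is arbitrary. With $q=\tanh(\theta\gamma/4)\ge\theta\gamma/8$, we have $\omega_it_\omega(x_i)\ge q$. Let $P_{0,\pi}$ be the distribution under which $Y$ is instead an independent uniform sign. It has no edges.

Suppose that a selector succeeds with $n$ observations, and let $\psi$ be its probability, given the data, of including $\{1,2\}$. Fix a position among the $n$ observations and the values of the other $n-1$ observations. This defines a function

$$
b(x)=\psi(\cdots,(x,1),\cdots)-\psi(\cdots,(x,-1),\cdots)
$$

on the $N$ points. Let $\mathcal B$ consist of all these functions and the constants $\pm1$. Then $|\mathcal B|\le n(2N)^{n-1}+2\le(4N)^n$. We claim that

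$$
\max_{b\in\mathcal B}\int b\,t_\omega\,d\pi\ge\frac q{2n}\qquad\text{for all }\omega\text{ and }\pi. \tag{13}
$$

If $|\int t_\omega\,d\pi|>q/2$, a constant function proves (13). Otherwise, note that each value of $Y$ has probability at least $c_0$ under $P_{\omega,\pi}$. Therefore,

$$
\Lambda_{12}\ge c_0\theta\,\mathbb E|h_\omega(X_1)-h_\omega(X_1')|\ge2c_0\,\mathbb E\Big|t_\omega(X_1)-\int t_\omega\,d\pi\Big|\ge c_0q\ge\epsilon.
$$

The mean of $\psi$ is thus at least $2/3$ under $P_{\omega,\pi}^n$ and at most $1/3$ under $P_{0,\pi}^n$. Change the distributions of the observations from $P_{0,\pi}$ to $P_{\omega,\pi}$ one at a time. Some change increases the mean by at least $1/(3n)$. This increase is an average of $\frac12\int b\,t_\omega\,d\pi$ over the values of the other observations. Hence some $b\in\mathcal B$ has $\int b\,t_\omega\,d\pi\ge2/(3n)$, which proves (13).

By the finite minimax theorem, for each $\omega$ there is a $\bar b_\omega$ in the convex hull of $\mathcal B$ with $\bar b_\omega(x_i)t_\omega(x_i)\ge q/(2n)$ for every $i$. Since $|t_\omega|\le1$, we have $\omega_i\bar b_\omega(x_i)\ge q/(2n)$. Averaging over $i$ and $\omega$ and applying (8) gives

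$$
\frac q{2n}\le\sqrt{\frac{2n\log(4N)}N}.
$$

Thus $n^3\ge q^2N/\{8\log(4N)\}\ge c\,\epsilon^3d/\log(2+d)$. This holds for every finite $d\le D(\gamma)$, which completes the proof. □

**Proof of Corollary 1:** Under Condition 2, the first term of the upper bound in Theorem 4 is finite and does not depend on $p$. If $D(\gamma)=\infty$ for some $\gamma>0$, the lower bound is infinite for all sufficiently small $\epsilon$. □

**Proof of Proposition 3:** Let $\mathcal X$ be the disjoint union of $\{1,\cdots,d\}$ and $\mathbb F_2^d\times\mathbb F_2$. For each map $a:\{1,\cdots,d\}^{r-1}\to\mathbb F_2^d$, define

$$
g_a(\boldsymbol i,(\xi,\xi_0))=(-1)^{a(\boldsymbol i)\cdot\xi+\xi_0},
$$

and set $g_a=0$ at all other arguments. Let $\mathcal F$ consist of these functions and their permutations.

Fix a permutation and a section index. If the free argument is one of the first $r-1$, a section is supported on $\{1,\cdots,d\}$ and takes values in $\{-2,\cdots,2\}$. If it is the last, a section is determined by at most two values of $a$. Each section class therefore has at most $r!\,5^d$ members, and $D(\gamma)\le Cd$ for every $\gamma$.

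Let $P_0$ be uniform on $\{1,\cdots,d\}^{r-1}\times(\mathbb F_2^d\times\mathbb F_2)$, and put $\theta=\min(\lambda,1)$. The distribution $P_a$ with interaction $\theta g_a$ and uniform main effects has density $1+\tanh(\theta)g_a$ with respect to $P_0$.

Suppose that $a$ is injective, and evaluate the second difference in (3) at uniform arguments. With probability at least $1/4$, each replaced index in $\{1,\cdots,d\}$ differs from its original value. Given such indices, the second difference is $\theta$ times a signed sum of four distinct characters. This sum has second moment 4 and absolute value at most 4, so its mean absolute value is at least one. The density of $P_a$ and its marginal densities are bounded below. Hence every pair of nodes has strength at least $c$.

Now choose $a$ uniformly, and let $n\le d^r/4$. The map $a$ is injective with probability $1-o(1)$ as $d\to\infty$. Let $G$ be the event that, for each $\boldsymbol i$, the vectors $\xi$ observed together with $\boldsymbol i$ are linearly independent.

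Under $P_0^n$, a given $\boldsymbol i$ occurs more than $d/2$ times with probability at most $e^{-d/12}$. At most $d/2$ uniform vectors in $\mathbb F_2^d$ are dependent with probability at most $2^{-d/2}$. A union bound gives $P_0^n(G)=1-o(1)$.

On $G$, expand $\prod_{l=1}^n\{1+\tanh(\theta)g_a(\boldsymbol X_l)\}$. Every nonconstant term averages to zero over $a$. The mixture of the $P_a^n$ therefore agrees with $P_0^n$ on $G$, so their total variation distance is $o(1)$. A successful selector would return the empty graph with probability at least $2/3$ under $P_0^n$ and at most $1/3+o(1)$ under the mixture. This is impossible for large $d$. □
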